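\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of convergence of simulated annealing\\ for maximin designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \textsc{maximin} design spreads $N$ points over a domain by making their smallest mutual
distance as large as possible. Auffray, Barbillon and Marin compute such designs on general
bounded domains by simulated annealing, and show that their algorithm converges in probability
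under a logarithmic cooling schedule. Here, we give a short and self-contained proof of their
theorem. Left unnormalized, the invariant measures of the algorithm increase with time. This
shows at once that some starting design leads to a nearly optimal one with high probability,
and Doeblin's argument shows that the starting design hardly matters. No distance to
equilibrium has to be estimated. The proof gives an explicit error bound, and a few more lines
remove the factor $N$ from the condition on the schedule.

\vspace{0.2cm} \noindent {\bf Keywords:}
computer experiments, \textsc{maximin} designs, simulated annealing,
inhomogeneous Markov chains.
\end{abstract}

\section{Introduction}

When a costly function on a bounded set $E\subset\mathbb{R}^d$ can be evaluated only $N$ times,
the evaluation points $\bX=(\bx_1,\ldots,\bx_N)$ should be well spread over $E$. The
\textsc{maximin} criterion \citep{johnson} asks for a large value of
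$$
\delta_{\bX}=\min_{1\le i<j\le N}\Vert\bx_i-\bx_j\Vert\,.
$$
For domains of arbitrary shape, \citet{abm} proposed a simulated annealing algorithm which moves
one point at each iteration. Their main theorem (Theorem 3.1 there) says that, if the cooling is
logarithmic and slow enough, the current design is nearly optimal with probability tending to
one. They establish a minorization of the transition kernels, then refer to the proof of
Theorem 4.3.16 in \citet{bartoli}.

The classical approach to such theorems compares the law of the chain, in total variation, with
the Gibbs probability measure at the current temperature. See \citet{geman} and \citet{mitra}
for finite spaces and \citet{haario} for general ones. Once the invariance of the Gibbs
measures is checked, it requires:
\begin{itemize}
\item[(a)] a contraction property, deduced from a minorization;
\item[(b)] a bound on the distance between Gibbs measures at successive temperatures;
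\item[(c)] a proof that the errors in (b), accumulated against the weakening contraction in (a),
vanish in the limit;
\item[(d)] the concentration of the Gibbs measures at low temperature.
\end{itemize}
A detailed instance, for a modified acceptance rule, is in Section 3 of \citet{rubenthaler}.
More direct arguments exist when a single proposal can reach a neighborhood of the optimum from
any state \citep{belisle,gerber}. This is not the case when only one of the $N$ points moves.

Here, we keep (a) and dispense with (b) and (c). We never normalize the Gibbs measures. As
$\delta_{\bX}\ge0$, the invariant densities $e^{\beta_t\delta_{\bX}}$ increase with the inverse
temperature $\beta_t$, so that a change of temperature gives an inequality in the right
direction and no error term. The comparison of two level sets which usually proves (d) can then
be applied to the chain itself. The whole proof consists of writing $\sup f=\inf f+\osc(f)$,
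where $f$ is the probability of failure at time $n$ as a function of the design at a time close
to $n/2$. Monotonicity bounds the infimum and (a) bounds the oscillation.

The ingredients are not new. Step (a) is Doeblin's argument, and the minorization behind it is
that of \citet{abm}, which we prove again. Restarting the chain at a late time is a device found
in \citet{geman}. The closest work we know for the monotonicity concerns Markov chains with
non-decreasing invariant measures: \citet{dembo} use them for heat kernel bounds, and
\citet{moumeni} for merging times. The inequality we draw from it can also be read off the
identity of \citet{jarzynski}, which underlies annealed importance sampling \citep{neal}. Our
contribution is to use this inequality in place of (b)--(d).

Section 2 describes the algorithm. Section 3 contains the proof, which relies on no outside
result. Section 4, which is not needed for the theorem, treats a faster schedule and an
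unconstrained proposal.

\section{Simulated annealing for \textsc{maximin} designs}

Let $N\ge2$ and let $E\subset\mathbb{R}^d$ be a bounded Borel set of positive Lebesgue measure.
We write $\lambda$ and $\lambda_N$ for the Lebesgue measures on $E$ and $E^N$, and
$\osc(g)=\sup g-\inf g$. All functions below are bounded and Borel. The energy to be minimized
is $U(\bX)=\diam(E)-\delta_{\bX}$. Two points of a design may coincide, so $\inf\delta=0$ and
\begin{equation}
\label{range}
0\le\delta_{\bX}\le\osc(U)\qquad\text{for all }\bX\in E^N.
\end{equation}

The parameters are a positive definite matrix $\Sigma$, a number $\gamma>0$, a sequence
$(\tau_t)_{t\ge0}$ with $0<\tau_{min}\le\tau_t\le\tau_0$, and a non-decreasing sequence
$(\beta_t)_{t\ge0}$ of non-negative numbers. Let $\bX^{i,\by}$ be the design $\bX$ with $\bx_i$
replaced by $\by$. The algorithm of \citet{abm} draws $\bX^{(0)}$ from a distribution $\eta$ on
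$E^N$, then passes from $\bX^{(t)}=\bX$ to $\bX^{(t+1)}$ as follows.

\vspace{0.4cm}\hrule
\begin{algo}
\label{algo}
~
\begin{sffamily}
\begin{enumerate}
\item Select a pair of indices $\{j,l\}$, $j\neq l$, with weight
$1/(\Vert\bx_j-\bx_l\Vert+\gamma)$. Toss a fair coin to retain one of the two, and call it $i$.
\item Draw $\by$ from $\mathcal{N}_d(\bx_i,\tau_t\Sigma)$ conditioned on $E$, and set
$\bY=\bX^{i,\by}$.
\item Move to $\bY$ with probability
$$
\min\left(1,\;e^{\beta_t(\delta_{\bY}-\delta_{\bX})}\,
\frac{q_{t,i}(\bY,\bX)}{q_{t,i}(\bX,\bY)}\right),
$$
and stay at $\bX$ otherwise.
\end{enumerate}
\end{sffamily}
\end{algo}
\hrule\vspace{0.4cm}

Here $q_{t,i}$ is the proposal density. If $s_i(\bX)$ is the probability that step 1 returns $i$
and $\phi$ is the Gaussian density, then
\begin{equation}
\label{proposal}
q_{t,i}(\bX,\bY)=s_i(\bX)\,
\frac{\phi(\by_i|\bx_i,\tau_t\Sigma)}{\int_E\phi(\bz|\bx_i,\tau_t\Sigma)\,d\bz}\,.
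\end{equation}
The weights in step 1 lie between $1/(\diam(E)+\gamma)$ and $1/\gamma$, so
$s_i\ge\gamma/(N(\diam(E)+\gamma))$. The denominator in (\ref{proposal}) is at most $1$. The
numerator is positive and continuous in $(\bx_i,\by_i,\tau_t)$ on the compact set
$\overline{E}\times\overline{E}\times[\tau_{min},\tau_0]$. Hence $q_{t,i}\ge q_{min}$ for a
constant $q_{min}>0$ independent of $t$, of $i$ and of the designs.

The density of an accepted move from $\bX$ to $\bY=\bX^{i,\by}$ is
\begin{equation}
\label{accepted}
p_{t,i}(\bX,\bY)=\min\left(q_{t,i}(\bX,\bY),\;
e^{\beta_t(\delta_{\bY}-\delta_{\bX})}q_{t,i}(\bY,\bX)\right),
\end{equation}
and the transition kernel at time $t$ acts on functions by
\begin{equation}
\label{kernel}
K_tg(\bX)=\sum_{i=1}^N\int_E p_{t,i}(\bX,\bX^{i,\by})\,g(\bX^{i,\by})\,d\by
+\left(1-\sum_{i=1}^N\int_E p_{t,i}(\bX,\bX^{i,\by})\,d\by\right)g(\bX)\,.
\end{equation}
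The last bracket is the probability of rejection, so it is non-negative.

\section{Proving the convergence}

The first proposition is detailed balance followed by monotonicity.

\begin{proposition}
\label{monotone}
For all $t\ge0$ and $g\ge0$,
$$
\int (K_tg)\,e^{\beta_t\delta}\,d\lambda_N=\int g\,e^{\beta_t\delta}\,d\lambda_N
\le\int g\,e^{\beta_{t+1}\delta}\,d\lambda_N\,.
$$
\end{proposition}

\begin{proof}
By (\ref{accepted}) and (\ref{kernel}), $\int(K_tg-g)\,e^{\beta_t\delta}d\lambda_N$ is the sum
over $i$ of the absolutely convergent integrals
$$
\int_{E^N}\int_E\min\left(e^{\beta_t\delta_{\bX}}q_{t,i}(\bX,\bY),\;
e^{\beta_t\delta_{\bY}}q_{t,i}(\bY,\bX)\right)\big(g(\bY)-g(\bX)\big)\,d\by\,d\bX\,,
\qquad\bY=\bX^{i,\by}.
$$
Exchanging the variables $\bx_i$ and $\by$ exchanges $\bX$ and $\bY$, and thus changes the sign
of the integrand. So each integral is zero. The inequality holds because $\delta\ge0$ and
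$\beta_t\le\beta_{t+1}$.
\end{proof}

The second one is Doeblin's argument.

\begin{proposition}
\label{doeblin}
Let $\rho_n=\left(q_{min}\,\lambda(E)\,e^{-\beta_n\osc(U)}\right)^N$. If $t+N\le n$, then for
every $g$,
$$
\osc(K_t\cdots K_{t+N-1}\,g)\le(1-\rho_n)\osc(g)\,.
$$
\end{proposition}

\begin{proof}
For $h\ge0$ and $s\le n$, keeping only the $i$-th integral in (\ref{kernel}) gives
$$
K_sh(\bX)\ge q_{min}\,e^{-\beta_n\osc(U)}\int_Eh(\bX^{i,\by})\,d\by\,.
$$
We use this for $(s,i)=(t,1),\ldots,(t+N-1,N)$, so that each point is replaced once. With
$P=K_t\cdots K_{t+N-1}$, we obtain $Ph\ge\rho_n\bar h$, where $\bar h$ is the average of $h$
over $E^N$. In particular $\rho_n\le1$. The choices $h=g-\inf g$ and $h=\sup g-g$ give
$$
\inf g+\rho_n(\bar g-\inf g)\le Pg\le\sup g-\rho_n(\sup g-\bar g)\,,
$$
and these two bounds differ by $(1-\rho_n)\osc(g)$.
\end{proof}

Let $m=\sup\{a:\lambda_N(U<a)=0\}$ be the essential infimum of $U$, and let
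$U^{\epsilon}=\{\bX\in E^N:U(\bX)\le m+\epsilon\}$. By the definition of $m$, we have
$\lambda_N(U^{\epsilon})>0$ for all $\epsilon>0$. We can now prove the theorem of \citet{abm},
together with an error bound.

\begin{theorem}
\label{main}
Suppose that $0<\tau_{min}\le\tau_n\le\tau_0$ for all $n$ and that
$$
\beta_n=\frac1C\log(n+e),\qquad C>N\osc(U)\,.
$$
Then, for every initial distribution $\eta$ and every $\epsilon>0$, Algorithm \ref{algo}
satisfies
$$
\lim_{n\to\infty}\mathbb{P}_{\eta}(\bX^{(n)}\in U^{\epsilon})=1\,.
$$
More precisely, for all $n$,
\begin{equation}
\label{bound}
\mathbb{P}_{\eta}(\bX^{(n)}\notin U^{\epsilon})\le
\frac{2\,\lambda_N(E^N)}{\lambda_N(U^{\epsilon/2})}\,(n+e)^{-\epsilon/(2C)}
+\exp\left(-\rho_n\left\lfloor\frac{n}{2N}\right\rfloor\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta^*=\diam(E)-m$, so that $U^{\epsilon}=\{\delta\ge\delta^*-\epsilon\}$ and, by
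(\ref{range}), $\delta^*\le\osc(U)\le C$. Fix $n$, and let $L=\lfloor n/(2N)\rfloor$ and
$k=n-NL\ge n/2$. Let $g$ be the indicator function of $E^N\setminus U^{\epsilon}$ and let
$f=K_k\cdots K_{n-1}\,g$. By the Markov property,
$$
\mathbb{P}_{\eta}(\bX^{(n)}\notin U^{\epsilon})=\mathbb{E}_{\eta}\,f(\bX^{(k)})
\le\inf f+\osc(f)\,.
$$

\emph{Some starting design is good.} Applying Proposition \ref{monotone} at times
$k,\ldots,n-1$ gives the middle inequality in
$$
\lambda_N(U^{\epsilon/2})\,e^{\beta_k(\delta^*-\epsilon/2)}\inf f
\;\le\;\int f\,e^{\beta_k\delta}\,d\lambda_N
\;\le\;\int g\,e^{\beta_n\delta}\,d\lambda_N
\;\le\;\lambda_N(E^N)\,e^{\beta_n(\delta^*-\epsilon)}\,.
$$
Since $k\ge n/2$, we have $0\le\beta_n-\beta_k\le(\log2)/C$. Therefore
$$
\beta_n(\delta^*-\epsilon)-\beta_k(\delta^*-\epsilon/2)
=(\beta_n-\beta_k)(\delta^*-\epsilon/2)-\beta_n\epsilon/2\le\log2-\beta_n\epsilon/2\,,
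$$
and $\inf f$ is at most the first term in (\ref{bound}).

\emph{The starting design hardly matters.} Applying Proposition \ref{doeblin} $L$ times gives
$\osc(f)\le(1-\rho_n)^L\le e^{-\rho_nL}$, which is the second term in (\ref{bound}).

Finally, $\rho_nL$ is of order $n^{1-N\osc(U)/C}$ and tends to infinity. So both terms tend to
zero.
\end{proof}

For fixed $\epsilon$, the probability of failure is thus $O(n^{-\epsilon/(2C)})$, with no
regularity assumption on the domain. \citet{abm} give no rate. Rates of this form are known for
classical annealing under additional assumptions \citep[Equation (1.3)]{rubenthaler}. The
constants in (\ref{bound}) deteriorate quickly with $N$, and the bound is not meant as a
stopping rule.

\section{Variants of the theorem}

On a finite space, the critical constant of a logarithmic schedule is the height of an energy
barrier, whatever the number of moves needed to cross it \citep{hajek}. This suggests that the
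factor $N$ in Theorem \ref{main} is superfluous. For the \textsc{maximin} criterion it is easy
to remove: once two points are close together, the others move at almost no cost.

\begin{proposition}
\label{faster}
The convergence in Theorem \ref{main} holds for every $C>\osc(U)$, and the probability of
failure is still $O(n^{-\epsilon/(2C)})$.
\end{proposition}

\begin{proof}
Choose $r>0$ with $\osc(U)+Nr<C$. Covering $E$ by finitely many small cubes, we find a Borel set
$B\subset E$ with $\lambda(B)>0$ and $\diam(B)\le r$. For $\bX\in E^N$ and $\bY\in B^N$, let
$\bZ_j=(\by_1,\ldots,\by_j,\bx_{j+1},\ldots,\bx_N)$ and $a_j=\delta_{\bZ_j}$, for
$0\le j\le N$. Then $a_j\le r$ for $j\ge2$. Writing $u_+=\max(u,0)$, we get
$$
\sum_{j=1}^N(a_{j-1}-a_j)_+\le(a_0-a_1)_++a_1+(N-2)r=\max(a_0,a_1)+(N-2)r\le\osc(U)+Nr\,.
$$
By (\ref{accepted}), $p_{s,j}(\bZ_{j-1},\bZ_j)\ge q_{min}\,e^{-\beta_n(a_{j-1}-a_j)_+}$ for
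$s\le n$. Integrating the product of these bounds over $\bY\in B^N$, we obtain, for $h\ge0$ and
$t+N\le n$,
$$
K_t\cdots K_{t+N-1}\,h\ge\frac{\rho_n'}{\lambda_N(B^N)}\int_{B^N}h\,d\lambda_N\,,
\qquad\rho_n'=\big(q_{min}\lambda(B)\big)^Ne^{-\beta_n(\osc(U)+Nr)}\,.
$$
So Proposition \ref{doeblin} holds with $\rho_n'$ in place of $\rho_n$, the averages now being
taken over $B^N$. The proof of (\ref{bound}) used only $C\ge\osc(U)$, so (\ref{bound}) also
holds with $\rho_n'$. By the choice of $r$, the product $\rho_n'\lfloor n/(2N)\rfloor$ grows
like a positive power of $n$.
\end{proof}

For domains known only through a membership test, \citet{abm} give two further algorithms. In
their Algorithm 2, the Gaussian proposal is not conditioned on $E$, and a proposal outside $E$
is rejected. This only deletes the denominator in (\ref{proposal}). Formulas (\ref{accepted})
and (\ref{kernel}) and the bound $q_{t,i}\ge q_{min}$ remain valid, so Theorem \ref{main} and
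Proposition \ref{faster} hold for it with the same proofs. Their Algorithm 3 omits the ratio of
proposal densities from the acceptance probability. Detailed balance is then lost, and our
argument, like their convergence theorem, does not cover it.

\end{document}
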